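# Species Sampling Models that Imitate the Blackwell-MacQueen Urn Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $\varepsilon>0$ there is a species sampling model, not Dirichlet, which with probability at least $1-\varepsilon$ makes exactly the Blackwell-MacQueen prediction at every stage. The same holds for each two-parameter urn scheme with infinitely many species. However, no other species sampling model agrees with such a scheme at stage $n$ with probability tending to one. For Fisher's scheme with finitely many species, agreement at every stage with positive probability already determines the model.

## 1 Introduction

Blackwell and MacQueen [4] showed that a sequence governed by their urn scheme is a sample from a Dirichlet random distribution. Pitman [16, 17] placed this result in a general theory of species sampling, based on Kingman's partition structures [11], and extended it to a two-parameter family of urn schemes. These schemes and their Gibbs-type relatives have since been characterized by the functional form of their prediction rules [19, 13, 6, 1] and by deletion properties [7]. In the predictive characterizations, the rule is required to have the given form after *every* sample of positive probability.

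An observer sees much less than this. Suppose a statistician with an unknown species sampling prior announces her predictive distribution after each observation. The announcements are always exactly those of the Blackwell-MacQueen scheme, and this continues forever on an event of probability $0.99$. Must her prior be Dirichlet? The theorem of Blackwell and Dubins [3] gives asymptotic agreement of predictions under absolute continuity, but does not address exact agreement. Exact agreement imposes infinitely many linear conditions on the prior, with no restriction on the sample size or on the number of species.

Section 2 states the answer, which is no. It remains no if the statistician announces at stage $n$ the joint distribution of the next $\lfloor n^\beta\rfloor$ observations, for a fixed $\beta<1$. The proof, in Section 3, covers all two-parameter models with infinitely many species. It is an existence proof, and gives no closed formula for the imitating prior. Section 4 shows that the result is sharp in two respects: the probability of agreement cannot be raised to one, even asymptotically, and nothing of the kind is possible for Fisher's model with finitely many species.

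By duality, these are questions of Müntz type about the span of the likelihood functions of typical samples. The coefficient estimate in Section 3 is modelled on that of Clarkson and Erdős [5], and exploits the smallness of incomplete polynomials studied by Lorentz [14]. The result for Fisher's model is a probabilistic form of the principle that lattice sets of positive density are sets of uniqueness for bounded holomorphic functions [12, 2]. See Newman [15] for the different problem of determining an exchangeable law, within a given class of mixtures, from one finite-dimensional marginal.

## 2 Species Sampling Models

### 2.1 Preliminaries

The following background can be found in [16, 17, 8]. Fix a diffuse distribution $\nu$. A *species sampling sequence* $(X_n)$ is obtained by tagging the blocks of an exchangeable random partition of $\mathbb N$ with independent variables of distribution $\nu$. Let $\boldsymbol N_n=(N_{1n},N_{2n},\ldots)$ list the counts of the species in $X_1,\ldots,X_n$ in order of appearance.

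The probability of a particular partition with block sizes $\boldsymbol n=(n_1,\ldots,n_k)$ is a symmetric function $p(\boldsymbol n)$, the *exchangeable partition probability function* (EPPF). Write $\boldsymbol n^{j+}$ for $\boldsymbol n$ with $n_j$ increased by one. Given $\boldsymbol N_n=\boldsymbol n$, the next individual is of the $j$th species with probability

$$p_j(\boldsymbol n)=p(\boldsymbol n^{j+})/p(\boldsymbol n)\qquad(1\le j\le k+1),\tag{1}$$

where $j=k+1$ stands for a new species. The *two-parameter model*, with EPPF $p_{(\alpha,\theta)}$, has the prediction rule

$$p_j(\boldsymbol n)=\frac{n_j-\alpha}{n+\theta}\quad(j\le k),\qquad p_{k+1}(\boldsymbol n)=\frac{\theta+k\alpha}{n+\theta},\tag{2}$$

where $n=\sum n_i$ and either

$$0\le\alpha<1,\qquad\theta>-\alpha,\tag{3}$$

or

$$\alpha=-\kappa<0,\qquad\theta=m\kappa,\qquad m\in\{2,3,\ldots\}.\tag{4}$$

The Blackwell-MacQueen scheme is the case $\alpha=0$. Case (4) is Fisher's model, in which $m$ species have Dirichlet$(\kappa,\ldots,\kappa)$ frequencies.

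By Kingman's theorem, the EPPF and the law of the ranked frequencies $\boldsymbol P=(P_1,P_2,\ldots)$ determine each other. For a finite list $\lambda$ of positive integers, with *size* $|\lambda|=\sum\lambda_j$, put

$$\phi_\lambda(x)=\sum_{i_1,\ldots,i_k\ \text{distinct}}x_{i_1}^{\lambda_1}\cdots x_{i_k}^{\lambda_k},\qquad\phi_\emptyset=1 .$$

Then

$$p(\lambda)=\mathbb E\,\phi_\lambda(\boldsymbol P)\tag{5}$$

provided either $\sum P_i=1$ almost surely, or all $\lambda_j\ge2$.

In case (3) the law of $\boldsymbol P$ is the Poisson-Dirichlet distribution PD$(\alpha,\theta)$. Three of its standard properties will be used [10, 16, 18].

(A) The frequencies in order of appearance form a size-biased permutation of $\boldsymbol P$. They are $\tilde P_j=W_j\prod_{i<j}(1-W_i)$, for independent beta$(1-\alpha,\theta+j\alpha)$ variables $W_j$.

(B) Almost surely, $-i^{-1}\log P_i\to1/\theta$ if $\alpha=0$, and $i^{1/\alpha}P_i$ has a positive finite limit if $\alpha>0$.

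(C) For $\theta>0$, PD$(\alpha,\theta)$ is the law of the normalized ranked jumps of a subordinator over a time interval, and these are independent of the sum of the jumps. For $\alpha=0$, use the gamma subordinator and an interval of length $\theta$. For $\alpha>0$, use Lévy density $\alpha x^{-\alpha-1}e^{-x}/\Gamma(1-\alpha)$ and an interval of independent gamma$(\theta/\alpha)$ length [18, Proposition 21].

### 2.2 Agreement with an urn scheme

For a probability density $f$ relative to PD$(\alpha,\theta)$, let $p^f$ be the EPPF of the model whose ranked frequencies have density $f$.

**Theorem 1** *Assume* (3), *and let $0<\varepsilon<1$ and $0\le\beta<1$. There are a number $\delta\in(0,1/2)$ and a set $\mathcal G$ of count vectors with the following properties.*

(i) *In the $(\alpha,\theta)$ model, with probability at least $1-\varepsilon$, for every $n\ge1$ the vector $\boldsymbol N_n$ lies in $\mathcal G$, as does every vector obtainable from it by at most $n^\beta$ further observations.*

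(ii) *Every measurable function from $B=\{P_1>1-\delta\}$ to $[0,2]$ extends to a probability density $f$ relative to* PD$(\alpha,\theta)$, *with $|f-1|\le\varepsilon$ outside $B$, such that $p^f=p_{(\alpha,\theta)}$ on $\mathcal G$.*

*Consequently, under either model, with probability at least $1-\varepsilon$, the two models give the same conditional distribution to the next $\lfloor n^\beta\rfloor$ observations given $X_1,\ldots,X_n$, simultaneously for all $n$.*

The set $B$ has positive probability, so different prescriptions on $B$ give different models. Prescribing $f=2$ on $B$ gives a prior equivalent to the two-parameter prior. Prescribing $f=0$, with $\alpha=0$, gives:

**Corollary 2** *For each $\theta>0$ and $\varepsilon>0$ there is a random discrete distribution $F$, whose largest atom is bounded by a constant less than one, such that a sample $(X_n)$ from $F$ satisfies, with probability at least $1-\varepsilon$,*

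$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^n1(X_i\in\cdot)}{\theta+n}\qquad\text{for all }n.$$

The next theorem shows that an imitation must keep failing with non-negligible probability. It involves only the prediction for the first species.

**Theorem 3** *Assume* (3) *or* (4). *If a species sampling sequence satisfies*

$$\mathbb P\left(p_1(\boldsymbol N_n)=\frac{N_{1n}-\alpha}{n+\theta}\right)\to1,\tag{6}$$

*then its EPPF is $p_{(\alpha,\theta)}$.*

For finitely many species, any positive probability of permanent agreement is enough.

**Theorem 4** *Assume* (4). *If with positive probability the prediction probabilities $p_j(\boldsymbol N_n)$ of a species sampling sequence are given by* (2) *for all $n$ and $j$, then its EPPF is $p_{(\alpha,\theta)}$.*

So a two-parameter scheme can be imitated forever with positive probability, by a different species sampling model, if and only if it has infinitely many species.

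## 3 Existence of Imitations

Throughout this section (3) is assumed, and $\tau_0=\theta+\alpha>0$. Let $\boldsymbol Q$ have PD$(\alpha,\tau)$ distribution under $\mathbb E_\tau$, and put $\|q\|_\tau=\mathbb E_\tau|q(\boldsymbol Q)|$. For a non-negative sequence $x$, let $r_m(x)$ be the sum of its terms after the $m$ largest have been removed. The letter $C$ denotes constants depending only on $\alpha$ and $\theta$.

The aim is to show that a linear combination of the $\phi_\lambda$, with typical $\lambda$, cannot concentrate near $(1,0,0,\ldots)$. The difficulty is cancellation between different sample sizes. It is controlled by using the rare species as a clock, which measures the sample size. The clock is controlled in turn by still rarer species, and so on.

### 3.1 Populations with few common species

In the following estimate the largest $m$ parts of $\lambda$ are unrestricted, and $H$ does not depend on $\delta$.

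**Lemma 5** *Let $m\ge1$, $M=32m$, $H=M^2$, $\tau_0\le\tau\le\tau_0+m$, $d\ge0$ and $0<\delta\le1$. If $q$ is a finite linear combination of functions $\phi_\lambda$ with $r_m(\lambda)\le d$, then*

$$\|q\|_\tau\le\exp\{C(d+M)\log^2(M/\delta)\}\;\mathbb E_\tau\big[\,|q|\,;\,r_H\le\delta\,\big].$$

**Proof.** Put $I(\rho)=\mathbb E_\tau[|q|;r_H\le\rho]$. It suffices to prove

$$I(\rho)\le(M/\rho)^{C(d+M)}I(\rho/2)\qquad(0<\rho\le1),\tag{7}$$

and then to iterate, starting from $\rho=1$.

*Division into cells.* In (C), construct the time interval from $M$ independent, identically distributed pieces, each appropriate to the parameter $\tau/M$. This divides the atoms of $\boldsymbol Q$ among $M$ cells. The normalized cells are independent PD$(\alpha,\tau/M)$ sequences, independent of the cell masses $G_i$. By (A), the atoms of cell $i$ can be written as

$$G_i(1-y_i),\quad G_iy_ix^i_1,\quad G_iy_ix^i_2,\ \ldots$$

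where the $y_i$ are i.i.d. beta$(\tau/M+\alpha,1-\alpha)$, independent of all the $G_i$ and $x^i$.

Given $\boldsymbol Q$ and the vector $\xi$ of relative lengths of the time pieces, the atoms are assigned to cells independently with distribution $\xi$. Moreover $\xi$ is independent of $\boldsymbol Q$. For $\alpha=0$ it is uniform. For $\alpha>0$ it consists of $M$ normalized gamma$(\tau/(\alpha M))$ variables. Requiring all of these variables to lie in $[1,2]$ shows that, in both cases,

$$\mathbb P(\max\nolimits_i\xi_i\le2/M)\ge M^{-CM}.$$

Call the division *balanced* if each cell contains at most $8H/M$ of the $2H$ largest atoms, and at most $4\rho/M$ of the mass of the other atoms. Suppose $r_H(\boldsymbol Q)\le\rho$ and $\max\xi_i\le2/M$. Then $Q_j\le\rho/H$ for $j>2H$. For a given cell, Chebyshev's inequality bounds the probabilities that the two requirements fail by $M/(4H)$ and $M/(2H)$. Summing over cells gives $3/4$. Hence

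$$\mathbb P(\text{balanced}\mid\boldsymbol Q)\ge\tfrac14M^{-CM}\quad\text{on }\{r_H\le\rho\}.\tag{8}$$

*Extrapolation.* Given the $G_i$ and $x^i$, the function $q$ is a polynomial in $y=(y_1,\ldots,y_M)$. A term of $\phi_\lambda$ assigns the parts of $\lambda$ to atoms, and its degree in $y_i$ is at most the sum of the parts assigned to cell $i$. At most $m$ cells receive one of the $m$ largest parts, and the other cells together receive at most $d$. So in each monomial of $q$, at most $2m$ exponents exceed $D=\lfloor d/m\rfloor$.

Let $T_i$ act on polynomials in $y_i$ by orthogonal projection, in $L^2[\rho/8,\rho/4]$, onto polynomials of degree at most $D$. The Legendre polynomial of degree $j$ is bounded at $u$ by $(2\max(1,|u|))^j$. So the kernel of $T_i$, evaluated at $y_i\in[0,1]$, is bounded by $(128/\rho)^{D+1}$. Also the beta density of $y_i$ is at least $(\rho/M)^C$ on $[\rho/8,\rho/4]$.

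The operators $T_i$ commute, and $\prod_{i\in S}(1-T_i)q=0$ whenever $\#S>2m$. Hence, as in Hoeffding's decomposition [9],

$$q=\sum_{\#S\le2m}\ \prod_{i\in S}(1-T_i)\prod_{i\notin S}T_i\ q .$$

Multiplying out gives at most $3^M$ terms of the form $\pm\prod_{i\notin S}T_iq$ with $\#S\le2m$.

Let $\boldsymbol Q^S$ be obtained from $\boldsymbol Q$ by replacing $y_i$, for $i\notin S$, by independent copies $y_i'$. Then $\boldsymbol Q^S$ has the same law as $\boldsymbol Q$. Since $DM\le32d$, the preceding bounds give

$$|q(\boldsymbol Q)|\le(M/\rho)^{C(d+M)}\sum_{\#S\le2m}\mathbb E'\big[\,|q(\boldsymbol Q^S)|\,;\ y_i'\le\rho/4\text{ for all }i\notin S\,\big],\tag{9}$$

where $\mathbb E'$ integrates only the $y_i'$.

Suppose the division is balanced and $y'_i\le\rho/4$ for $i\notin S$. Remove from $\boldsymbol Q^S$ those atoms in the cells of $S$ which were among the $2H$ largest of $\boldsymbol Q$. There are at most $2m\cdot8H/M=H/2$ of them. Remove also the atoms $G_i(1-y_i')$ for $i\notin S$, of which there are at most $M\le H/2$. The remaining mass is at most $2m\cdot4\rho/M+\rho/4=\rho/2$. Thus $r_H(\boldsymbol Q^S)\le\rho/2$.

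Now integrate (9) over the event that $r_H(\boldsymbol Q)\le\rho$ and the division is balanced. Together with (8), this gives (7). $\Box$

### 3.2 Typical counts

Put $\omega(j)=j$ if $\alpha=0$, and $\omega(j)=\log j$ if $\alpha>0$. By (B), there are a constant $a\ge1$ and an integer $k\ge2$ such that, with $\eta(j)=e^{-a\omega(j)}$, almost surely under PD$(\alpha,\theta)$,

$$P_{j+1}\ge4\eta(j)\quad\text{and}\quad r_{j^k}(\boldsymbol P)\le\eta(j)^2/4\qquad\text{for all large }j.\tag{10}$$

Starting from a large integer $j_1$, define for $g\ge1$

$$m_g=j_g^k,\qquad M_g=32m_g,\qquad H_g=M_g^2,\qquad j_{g+1}=j_g+H_g,$$

$$\eta_g=\eta(j_g),\qquad b_g=\lceil e^{\omega(j_g)^2}\rceil .$$

Then $j_g\le1/\eta_g$ and $j_{g+1}\le j_g^{2k+1}$. For each fixed $K$,

$$\eta_g^Kb_g\to\infty\quad\text{and}\quad\eta_g(\log b_{g+2})^K\to0\qquad\text{as }j_1\to\infty,\tag{11}$$

uniformly in $g\ge1$. From now on $j_1$ is taken large enough, depending only on $\alpha,\theta,\beta,\varepsilon$, for the finitely many uses made of (11).

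Call $\lambda$ of size $n\ge1$ *typical* if for every $g\ge1$

$$r_{j_g}(\lambda)\ge\eta_gn\qquad\text{whenever }n\ge b_g,\tag{12}$$

$$r_{m_g}(\lambda)\le\eta_g^2\max(n,b_g).\tag{13}$$

Let $\mathcal G$ be the set of typical $\lambda$. Note that $(1)\in\mathcal G$.

**Lemma 6** *For large $j_1$, part* (i) *of Theorem 1 holds.*

**Proof.** With probability tending to one as $j_1\to\infty$, the inequalities (10) hold at every $j=j_g$. Condition on such frequencies. By Hoeffding's inequality, the following both hold except with probability at most $(j_g+2)\exp(-n\eta_g^4/8)$:

- each of the $j_g+1$ most common species occurs at least $2\eta_gn$ times among the first $n$ individuals;
- at most $\eta_g^2n/2$ of these individuals fall outside the $m_g$ most common species.

By (11), the sum of the exceptional probabilities over $g\ge1$ and $n\ge b_g/2$ tends to zero. Suppose no exception occurs, and let $\lambda$ be obtained from $\boldsymbol N_n$ by at most $n^\beta$ observations. If $|\lambda|\ge b_g$, then $n\ge b_g/2$, so $r_{j_g}(\lambda)\ge2\eta_gn\ge\eta_g|\lambda|$. Also, with $\bar n=\max(n,b_g)$,

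$$r_{m_g}(\lambda)\le r_{m_g}(\boldsymbol N_{\bar n})+\bar n^\beta\le\eta_g^2\bar n/2+\bar n^\beta\le\eta_g^2\bar n,$$

by (11). So $\lambda$ is typical. $\Box$

### 3.3 Separation of sample sizes

Put $j_0=0$ and $H_0=1$. For $g\ge0$, let $V_g(n)$ be the span of the functions $\phi_{\lambda'}$, where $\lambda'$ is obtained by deleting at most $j_g$ parts from a typical $\lambda$ of size $n$. Fix an arbitrary integer $n^*$. For an interval $I$, let $V_gI$ be the sum of the spaces $V_g(n)$ over $n\in I$ with $n\le n^*$. No bound below depends on $n^*$.

Call $\tau$ *admissible for* $g\ge1$ if $\tau_0\le\tau\le\tau_0+j_g$, and *admissible for* $0$ if $\tau=\theta$.

**Proposition 7** *Let $g\ge1$, let $\tau$ be admissible for $g$, and let $b\ge b_g$. Then*

$$\|u\|_\tau\le e^{\eta_gb}\,\|u+v\|_\tau\qquad\text{for all }u\in V_g[1,b],\ \ v\in V_g[b_{g+1}b,\infty).\tag{14}$$

The proof is by downward induction on $g$, and needs some preparation.

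For a probability vector $h=(h_1,\ldots,h_\ell)$, a number $z\in(0,1)$, and a ranked sequence $x$ with sum one, let $[h,z,x]$ be the ranked rearrangement of $((1-z)h,\,zx)$. Each ordered choice of $\ell$ distinct atoms of $\boldsymbol Q$ determines a representation $\boldsymbol Q=[h,z,x]$. For non-negative measurable $\Theta$,

$$\mathbb E_\tau\sum_{\text{choices}}\Theta(h,z,x)=\int\Lambda_\ell(dh)\int_0^1w(z)\,\mathbb E_{\tau+\ell\alpha}\,\Theta(h,z,\boldsymbol Q)\,dz,\tag{15}$$

where $\Lambda_\ell$ is a $\sigma$-finite measure depending on $\tau$, and

$$w(z)=z^{\tau+\ell\alpha-1}(1-z)^{-\ell\alpha-1}.$$

To see this, divide the joint density of the first $\ell$ frequencies in (A) by their size-biased selection probability. The result is proportional to $\prod_iu_i^{-\alpha-1}\,(1-\sum_iu_i)^{\tau+\ell\alpha-1}$, and the normalized remainder is an independent PD$(\alpha,\tau+\ell\alpha)$ sequence. Now substitute $u=(1-z)h$.

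The function $\phi_{\lambda'}([h,z,x])$ is a linear combination, with coefficients depending only on $h$, of terms

$$(1-z)^{|\lambda'|-|\lambda''|}\,z^{|\lambda''|}\,\phi_{\lambda''}(x),$$

where $\lambda''$ is $\lambda'$ with at most $\ell$ parts deleted. Suppose $\ell\le H_g$, so that $j_g+\ell\le j_{g+1}$. By (12), this expansion gives:

(D) If $q\in V_g(n)$ and $h$ is fixed, then $q([h,z,\cdot])$ is a polynomial in $z$ of degree at most $n$, with coefficients in $V_{g+1}(n)$. If $n\ge b_{g+1}$, it contains only powers $z^s$ with $s\ge\eta_{g+1}n$.

Put $A_g=b_{g+2}^{13}$ and $s_g=\lceil\eta_{g+1}b_{g+1}\rceil$.

**Lemma 8** *Let $g\ge0$, and suppose Proposition 7 holds for $g+1$. Let $\tau$ be admissible for $g$, let $1\le\ell\le H_g$, and put $\tau'=\tau+\ell\alpha$. For $q\in V_g[1,\infty)$ and fixed $h$, write $q([h,z,x])=\sum_sz^sq_s(x)$. Then*

$$\|q_s\|_{\tau'}\le A_g^{\max(s,s_g)}J(h),\qquad\text{where }\ J(h)=\int_0^{1/2}w(z)\,\|q([h,z,\cdot])\|_{\tau'}\,dz .$$

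**Proof.** Note that $\tau'$ is admissible for $g+1$. Put

$$t=\max(s,s_g),\qquad b=t/\eta_{g+1},\qquad D=\lceil b_{g+2}b\rceil,\qquad L=D+t.$$

Then $b\ge b_{g+1}$. By (D), $q_s\in V_{g+1}[1,b]$, and $q_i\in V_{g+1}[i,\infty)$ for every $i$.

Let $\mathcal L_n$ be the Legendre polynomial on $[0,1]$, so that $|\mathcal L_n|\le1$ there and $\int_0^1\mathcal L_n^2=1/(2n+1)$. Let $c_n$ be its coefficient of degree $s+t$. By orthogonality, the polynomial

$$\psi(z)=2^{s+t+1}\sum_{n=0}^L(2n+1)\,c_n\,\mathcal L_n(2z)$$

satisfies

$$\int_0^{1/2}\psi(z)z^{t+i}\,dz=1(i=s)\qquad(0\le i\le D).$$

Since $s+t\le2t\le L$,

$$|c_n|=\binom n{s+t}\binom{n+s+t}{s+t}\le\binom{2L}{2t}^2\le(eL/t)^{4t}.$$

Also $L/t\le b_{g+2}^2$. So on $[0,1/2]$,

$$e^t|\psi|\le e^t\,2^{2t+1}(L+1)^2(eL/t)^{4t}\le A_g^t .$$

By construction,

$$\int_0^{1/2}\psi(z)z^t\,q([h,z,\cdot])\,dz=q_s+v\qquad\text{with }v\in V_{g+1}[b_{g+2}b,\infty).$$

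Apply (14) for $g+1$. The factor in that inequality is $e^{\eta_{g+1}b}=e^t$. Finally $z^t\le w(z)$, because $t\ge s_g\ge\tau'$ by (11). $\Box$

**Proof of Proposition 7.** If $b_g>n^*$ then $v=0$, and there is nothing to prove. Assume the result for $g+1$. Write $H=H_g$, $A=A_g$ and $q=u+v$, and put $\delta=1/(4HA)$.

On the event $\{r_H\le\delta\}$, choose those of the $H$ largest atoms which are at least $\delta$. The other atoms have total mass $z\le(H+1)\delta\le1/(2A)$. So between $1$ and $H$ atoms are chosen, and every $h_i\ge\delta$. By (15),

$$\mathbb E_\tau[|v|;r_H\le\delta]\le\sum_{\ell=1}^H\int_{\min h_i\ge\delta}\Lambda_\ell(dh)\int_0^{1/(2A)}w(z)\,\|v([h,z,\cdot])\|_{\tau+\ell\alpha}\,dz.\tag{16}$$

By (D), $u$ has degree at most $b$ in $z$, whereas $v$ contains only powers $s\ge\eta_{g+1}b_{g+1}b$. Such $s$ satisfy $s>b$ and $s\ge s_g$. So the non-zero coefficients of $v$ are coefficients of $q$, and Lemma 8 bounds their norms by $A^sJ(h)$. For $s\ge1$,

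$$\int_0^{1/(2A)}w(z)z^s\,dz\le2^{H+1}(2A)^{-s}.$$

Hence the inner integral in (16) is at most $2^{H+2-b}J(h)$.

In any choice with $z\le1/2$ and $\min h_i\ge\delta$, the chosen atoms are at least $\delta/2$. There are at most $2/\delta$ such atoms. So (15) also gives

$$\sum_{\ell=1}^H\int_{\min h_i\ge\delta}J(h)\,\Lambda_\ell(dh)\le H(2/\delta)^H\|q\|_\tau .$$

By (11), $H\log(2/\delta)$ is bounded by a fixed power of $1/\eta_g$, while $b\ge b_g$ exceeds every fixed power. Therefore (16) is at most $\|q\|_\tau$, and

$$\mathbb E_\tau[|u|;r_H\le\delta]\le2\|q\|_\tau .$$

By (13), Lemma 5 applies to $u$ with $m=m_g$ and $d=\eta_g^2b$. Here $M_g\le d$ and $\log(M_g/\delta)\le C\log b_{g+2}$. Using (11) once more,

$$\|u\|_\tau\le2\exp\{C\eta_g^2\,b\,(\log b_{g+2})^2\}\,\|q\|_\tau\le e^{\eta_gb}\|q\|_\tau .\qquad\Box$$

### 3.4 Proof of Theorem 1

Let $q$ be any finite linear combination of the $\phi_\lambda$ with $\lambda\in\mathcal G$. Apply Lemma 8 with $g=0$, $\ell=1$ and $\tau=\theta$, taking $n^*$ large enough. Now $\Lambda_1$ is a point mass. For $z<1/2$ the chosen atom must be the largest, so (15) shows that the mass of $\Lambda_1$ times $J$ is at most $\|q\|_\theta$. For $\delta<1/(2A_0)$ it follows that

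$$\mathbb E_\theta[|q|;Q_1>1-\delta]\le\|q\|_\theta\int_0^\delta w(z)\sum_{s\ge0}z^sA_0^{s+s_0}\,dz\le2A_0^{s_0}\|q\|_\theta\int_0^\delta w(z)\,dz .$$

Since $\theta+\alpha>0$, the last integral tends to zero with $\delta$. So $\delta$ can be chosen, independently of $q$, such that

$$\mathbb E_\theta[|q|;B]\le\varepsilon\,\mathbb E_\theta[|q|;B^c].\tag{17}$$

Let $f:B\to[0,2]$ be given. By (17), the map

$$q1_{B^c}\ \mapsto\ \mathbb E_\theta[(1-f)q;B]$$

is a well-defined linear functional, of norm at most $\varepsilon$, on a subspace of $L^1(B^c)$. By the Hahn-Banach theorem it is represented by a function $f_0$ on $B^c$ with $|f_0|\le\varepsilon$. Put $f=1+f_0$ on $B^c$. Then $f\ge0$, and

$$\mathbb E_\theta[f\phi_\lambda]=\mathbb E_\theta[\phi_\lambda]\qquad(\lambda\in\mathcal G).$$

Taking $\lambda=(1)$ shows that $f$ is a probability density, and (5) now gives (ii).

The event in (i) is a decreasing intersection of events, the $n$th of which is a union of partitions of $\{1,\ldots,n\}$ with counts in $\mathcal G$. So it has the same probability under both models. On this event, all the ratios (1) needed to predict the next $\lfloor n^\beta\rfloor$ observations are the same in the two models. $\Box$

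## 4 Uniqueness

### 4.1 Agreement with probability tending to one

Assume (3) or (4), and let $\mu^0$ be the beta$(1-\alpha,\theta+\alpha)$ distribution. For a probability distribution $\mu_b$ on $[0,1)$, indexed by an integer $b\ge1$, put

$$\Phi(w)=\int x^w(1-x)^b\mu_b(dx),\qquad\pi(a)=\binom{a+b-1}a\Phi(a)\quad(a=0,1,\ldots).$$

So $\pi$ is a mixed negative binomial distribution. Let $Z$ be the set of integers $a\ge0$ at which

$$\Psi(w)=(w+b+1+\theta)\Phi(w+1)-(w+1-\alpha)\Phi(w)$$

vanishes. Write $\Phi^0$ and $\pi^0$ for the functions derived from $\mu^0$. For $\mu^0$ the function $\Psi$ is identically zero.

**Lemma 9** *Suppose that, as $b\to\infty$ along some sequence, $\mu_b$ converges weakly to a probability distribution $\mu$ on $[0,1)$, and $\pi(Z)\to1$. Then the restriction of $\mu$ to $(0,1)$ is a multiple of $\mu^0$.*

**Proof.** By the law of large numbers, the law of $a/(a+b)$ under $\pi$ converges to $\mu$, and under $\pi^0$ it converges to $\mu^0$. Fix $x\in(0,1)$ in the support of $\mu$. It is enough to show that $\mu$ is a positive multiple of $\mu^0$ near $x$. For then the support is both open and closed in $(0,1)$, and the multiple is locally constant. The positive constants $c,C$ below may depend on $x$.

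Put $\epsilon_b=(1-\pi(Z)+1/b)^{1/2}$. By the one-dimensional covering inequality, the union of the integer intervals $I$ with $\pi(I\setminus Z)>\epsilon_b\pi(I)$ has $\pi$-measure at most $2\epsilon_b$. So an integer $a_0$ can be chosen outside this union, with $\pi(a_0)\ge b^{-2}$ and $a_0/(a_0+b)\to x$.

The function $U(t)=\max_{0<y<1}\log(y^t(1-y)^b)$ is convex, with $U''(t)\le1/t$. Let $L$ be its tangent line at $a_0$, extended to complex arguments. For complex $w$ with $|w-a_0|\le cb$,

$$|\Phi(w)e^{-L(w)}|\le e^{C|w-a_0|^2/b},\qquad|\Psi(w)e^{-L(w)}|\le Cb\,e^{C|w-a_0|^2/b}.\tag{18}$$

For integers $a$ in this range, Stirling's formula shows that $\Phi^0(a)$ is of order $b^{-1/2}e^{U(a)}$, and $\pi^0(a)$ is of order $1/b$. The ratio $f=\Phi/\Phi^0=\pi/\pi^0$ therefore satisfies $f(a_0)\ge c/b$. It also satisfies

$$f(a+1)-f(a)=\frac{\Psi(a)}{(a+1-\alpha)\Phi^0(a)}.\tag{19}$$

On the real axis, $\log\Phi-L$ is convex. It is at most $C$ within distance $\sqrt b$ of $a_0$, and at least $-C\log b$ at $a_0$. So it varies by $o(1)$ within distance $b^{1/3}$ of $a_0$. The same is true of $\log\Phi^0-L$. Thus

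$$f(a)=(1+o(1))f(a_0)\quad\text{uniformly for }|a-a_0|\le R\tag{20}$$

holds with $R=b^{1/3}$.

Suppose now that $b^{1/3}\le R\le c'b$, for a small constant $c'$, and that $|f/f(a_0)-1|\le1/2$ on $[a_0-R,a_0+R]$. On this interval $\pi$ is comparable to a uniform measure. By the choice of $a_0$, the interval contains at least $R$ zeros of $\Psi$ when $b$ is large. Divide out these zeros, and apply the maximum principle and (18) on the circle of radius $10R$ about $a_0$. For $|a-a_0|\le2R$ this gives

$$|\Psi(a)e^{-L(a)}|\le Cb\,e^{CR^2/b}\,3^{-R}\le Cb\,2^{-R}.$$

Summing (19) gives $|f(a)-f(a_0)|\le Cb^{3/2}2^{-R}$ for $|a-a_0|\le2R$. This bound is $o(f(a_0))$, uniformly in $R\ge b^{1/3}$. So $R$ can be doubled repeatedly, and (20) holds with $R=c'b$.

Passing to the limit along a further subsequence shows that $\mu$ is a multiple of $\mu^0$ near $x$. The multiple is positive because $x$ lies in the support of $\mu$. $\Box$

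**Proof of Theorem 3.** Let $W$ be the frequency of the first species. Call $n$ a *failure time* if the equality in (6) fails. Since $\theta+\alpha>0$, (6) excludes $W=1$ almost surely.

On $\{W<1\}$, consider the first $b$ individuals not of the first species. Let $\Xi_b$ be their partition, and let $T_b$ be the time at which the last of them arrives. Given the frequencies in order of appearance, the individuals after the first belong to the first species independently with probability $W$, and these indicators are independent of $\Xi_b$ [17, §3.6].

Let $\mu_b$ be the conditional law of $W$ given $W<1$ and $\Xi_b$. Then $a=T_b-b-1$ has conditional law $\pi$, and

$$p_1(\boldsymbol N_{T_b})=\Phi(a+1)/\Phi(a).$$

So $T_b$ is a failure time if and only if $a\notin Z$.

By (6), the expected number of failure times up to $t$ is $o(t)$. Hence for each $K$, as $t\to\infty$,

$$\frac1t\sum_{b\le t}\mathbb P(W<1,\ T_b\text{ is a failure time})\le\mathbb P(W<1,\ T_t>Kt)+o(1).$$

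Since $T_t/t\to1/(1-W)$, the left side tends to zero. So along a deterministic subsequence, $\pi(Z)\to1$ almost surely on $\{W<1\}$.

By martingale convergence, $\mu_b$ converges weakly to the conditional law $\mu$ of $W$ given $W<1$ and all the $\Xi_b$. By Lemma 9, $\mu$ is a mixture of $\mu^0$ and the unit mass at $0$. Therefore so is each $\mu_b$.

On $\{W=0\}$, almost surely every $\mu_b$ has an atom at $0$, and $T_b=b+1$. The atom makes $\Phi(1)/\Phi(0)$ strictly smaller than $\Phi^0(1)/\Phi^0(0)$, so every $n\ge2$ is a failure time. Thus $\mathbb P(W=0)=0$.

Similarly, $p(n)=\mathbb EW^{n-1}$. An atom of $W$ at $1$ would make $p(n+1)/p(n)$ strictly larger than $(n-\alpha)/(n+\theta)$ for every $n$, so every $n$ would be a failure time on $\{W=1\}$. Thus $\mathbb P(W=1)=0$.

It follows that $W$ has law $\mu^0$ and is independent of every $\Xi_b$. Consequently

$$p(\boldsymbol n^{1+})=p(\boldsymbol n)\,\frac{n_1-\alpha}{n+\theta}\qquad\text{for all }\boldsymbol n .$$

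Symmetry of $p$ gives the same formula for each observed species. The addition rule gives the rest of (2). $\Box$

### 4.2 Fisher's model

**Proof of Theorem 4.** Let $E$ be the event of agreement at all times. On $E$, multiplication of the prediction probabilities gives $p(\boldsymbol N_n)=p_{(\alpha,\theta)}(\boldsymbol N_n)$ for all $n$. So $E$ has the same positive probability under both models.

In Fisher's model all $m$ species eventually occur at least twice. Hence $p(\boldsymbol n,1)=0$ for some $\boldsymbol n=(n_1,\ldots,n_m)$ with all $n_i\ge2$. So in the given model, $P_1+\cdots+P_m=1$ almost surely on $\{P_m>0\}$.

Let $\sigma'$ be the symmetrized law of $(P_1,\ldots,P_m)$ restricted to $\{P_m>0\}$. This is a subprobability measure on the open simplex. Let $\sigma$ be $\sigma'$ minus the Dirichlet$(\kappa,\ldots,\kappa)$ distribution. It suffices to show that $\sigma=0$. Suppose not, and put

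$$\Phi(z)=\int\prod_ix_i^{z_i}\,\sigma(dx),\qquad S(v)=\sup_{x\in\operatorname{supp}\sigma}\sum_iv_i\log x_i ,$$

for $\operatorname{Re}z_i>0$ and $v_i>0$. Then $\Phi$ is holomorphic, $S$ is finite, convex and homogeneous of degree one, and $|\Phi(z)|\le2e^{S(\operatorname{Re}z)}$. Let $Z$ be the set of zeros of $\Phi$ in $\mathbb N^m$.

*Density of zeros.* Realize Fisher's model with labelled frequencies $Y$ and labelled counts $\boldsymbol M_n$. By (5), on $E$ the vector $\boldsymbol M_n$ lies in $Z$ for all large $n$. Choose $v$ in the open simplex such that $S$ is differentiable at $v$, and $v$ is a Lebesgue point at which the density of $\mathbb P(E,\,Y\in\cdot)$ is positive.

By Stirling's formula, $\mathbb P(\boldsymbol M_n=\boldsymbol a)\le Cn^{1-m}$ when $\boldsymbol a/n$ is near $v$. Also $\boldsymbol M_n/n\to Y$. So for each small $r>0$ and all large $n$, at least $c(rn)^{m-1}$ points of $Z$ have sum $n$ and satisfy $\|\boldsymbol a/n-v\|_\infty<r$. Here and below $c,c',c''>0$ do not depend on $r$.

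Sum over $t\le n\le t+rt$, and put $R=3rt$. For all large $t$, the cube with centre $tv$ and side $2R$ contains at least $c'R^m$ points of $Z$. By discarding sparse slices, one coordinate at a time, one finds a subset of these points with the following branching structure, for $k=\lceil c''R\rceil$. The first coordinate takes $k$ values. For each of them the second coordinate takes $k$ values, and so on.

*Interpolation.* Let $\psi$ be holomorphic and bounded by $1$ on a closed disc of radius $KR$ with real centre, where $K>3$. Let $I$ be the concentric real interval of length $2R$, and take $k$ distinct integer nodes in $I$. On $I$, the absolute values of the Lagrange basis polynomials have sum at most $(4R)^{k-1}/(k-1)!\le e^{4R}$. Hermite's remainder formula then gives

$$\sup_I|\psi|\le e^{4R}\max_{\text{nodes}}|\psi|+2\Big(\frac2{K-1}\Big)^k .$$

Apply this in each coordinate, along the branching structure. A holomorphic function which is bounded by $1$ on the polydisc of radius $KR$ about $tv$, and vanishes on $Z$, is then bounded on the cube by

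$$2m\,e^{4mR}\Big(\frac2{K-1}\Big)^k\le e^{-R}$$

for large $t$, provided $K$ is a sufficiently large constant. This constant does not depend on $r$.

By differentiability and homogeneity of $S$, one can now fix $r$ so small that the polydisc lies in the domain of $\Phi$, and on it

$$|\Phi(z)e^{-\nabla S(v)\cdot z}|\le2e^{R/2}.$$

It follows that, for each fixed vector $\boldsymbol a$ of non-negative integers,

$$\Phi(tv+\boldsymbol a)=O\big(e^{t(S(v)-r)}\big)\qquad(t\to\infty).\tag{21}$$

*Conclusion.* Let $u(x)=\sum_iv_i\log x_i-S(v)+r$. The entire function

$$t\ \mapsto\ \int_{\{u>0\}}e^{tu(x)}\prod_ix_i^{a_i}\,\sigma(dx)$$

has exponential type. It is bounded on the imaginary axis and on the negative real axis, and by (21) also on the positive real axis. By the Phragmén-Lindelöf principle it is constant. It tends to zero as $t\to-\infty$, so it vanishes.

Setting $t=0$ shows that all moments of the restriction of $\sigma$ to $\{u>0\}$ are zero. So $\sigma$ vanishes on this open set, contrary to the definition of $S(v)$. $\Box$
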